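\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\PWidth}{PWidth}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vf}{vf}

\title{Vertex Insertion Repairs Pyramidal Width up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao \cite{zhao} showed in 2026 that inserting a vertex can increase the
pyramidal width of a polytope. We ask how large repeated insertions can make
it. The width can never exceed the least distance $\nu(P)$ from a vertex of the
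original polytope $P\subset\R^d$ to the convex hull of its other vertices. We
prove that this is the only obstruction, up to a logarithm. For every $P$ there
is a simplicial polytope $Q$ that keeps all vertices of $P$ and satisfies
\[
\PWidth(Q)\ge c_d\,\frac{\nu(P)}{\log(2\kappa)},
\qquad \kappa=\frac{\diam P}{\nu(P)}.
\]
In every dimension $d\ge3$ this order is optimal for simplicial $Q$, and
arbitrary $Q$ can improve the worst case by at most a factor of order
$\log\log\kappa$. On explicit three-dimensional bipyramids, non-simplicial
polytopes gain exactly that factor. The construction displaces the new vertices
by the entropy of an exponential family and perturbs them using the Lov\'asz
local lemma.
\end{abstract}

\section{Introduction}

Several variants of the Frank--Wolfe method converge linearly on polytopes. In
the bounds of Lacoste-Julien and Jaggi \cite{lj}, the feasible region enters
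through the ratio of its \emph{pyramidal width} to its diameter. Regular
simplices maximize this ratio \cite{dmpw}. Already in $\R^3$ it can be
arbitrarily small for a polytope with four well-separated vertices, such as a
slightly twisted square.

Lacoste-Julien and Jaggi conjectured that pyramidal width cannot increase under
an insertion that keeps all old vertices. Zhao \cite{zhao} refuted this with an
increase of about $41\%$. Pe\~na and Wirth \cite[Section~7]{pw} gave an example
in which the ratio of width to diameter increases drastically. Thus insertion
helps some polytopes. Can it repair every badly conditioned polytope, and what
is the best width that it can reach?

We answer this question in three parts.
\begin{enumerate}[(i)]
\item For every polytope, insertions can bring the width within a logarithmic
factor of the vertex separation $\nu(P)$, however small the initial width is.
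\item From dimension three on, the logarithm is necessary if the final polytope
is simplicial. In general it is necessary up to a $\log\log$ factor.
\item For a family of three-dimensional bipyramids we find the order of the best
width both with and without simpliciality. The two differ by the $\log\log$
factor.
\end{enumerate}
The same construction approximates any convex body of unit diameter within
$\varepsilon$ by a polytope of pyramidal width at least
$c_d\,\varepsilon/\log(2/\varepsilon)$.

Section~\ref{sec:caps} describes pyramidal width in terms of caps.
Section~\ref{sec:results} states the theorems and defines the examples.
Section~\ref{sec:construction} gives the general construction, and
Section~\ref{sec:evaluation} bounds what is possible for the examples. The
non-simplicial construction is in the appendix.

\section{Pyramidal width and thin caps}\label{sec:caps}

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of
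$\R^d$, $h_K$ for the support function of $K$, and $V(Q)$ for the vertex set of a
polytope $Q$. Positive constants $c_d,C_d$ depend only on $d$ and may differ
between statements. By Pe\~na and Rodr\'iguez \cite[Theorems~1 and~2]{pr},
pyramidal width equals facial distance:
\[
\PWidth(Q)=\delta(Q):=\min_F\ \dist\bigl(F,\conv(V(Q)\setminus F)\bigr),
\]
where $F$ ranges over the nonempty proper faces. We use only this description.

The \emph{cap} of $Q$ with unit normal $u$ and width $w\ge0$ is
$\{x\in Q:\ip ux\ge h_Q(u)-w\}$. The \emph{vertex--facet distance} $\vf(Q)$ is
the least distance from the hyperplane of a facet to a vertex outside that
facet. Part (a) below is known from \cite[Lemma~4.3]{iom} and
\cite[Lemma~3.3]{pw}, and (d) is a variant of \cite[Theorem~4.1]{pw}.

\begin{lemma}[Thin caps]\label{lem:caps}
Let $Q\subset\R^d$ be a $d$-polytope and $\delta=\delta(Q)$.
\begin{enumerate}[(a)]
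\item Each nonempty proper face $F$ is exposed by a unit vector $u$ such that
$\ip uv\le h_Q(u)-\delta$ for every vertex $v\notin F$.
\item The vertices in a cap of width less than $\delta$ lie in a common facet.
\item Some cap of width at most $\delta$ contains $d+1$ affinely independent
vertices.
\item $\vf(Q)/d\le\delta\le\vf(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), let $S$ be the set of vertices in a cap with normal $u$ and width $w$,
and suppose that no facet contains $S$. Then $0$ is interior to $Q-\conv S$.
Take the largest $t$ with $tu=a-b$ for some $a\in Q$ and $b\in\conv S$. We have
$0<t\le w$. Let $g\ne0$ be a linear functional maximized over $Q-\conv S$ at
$tu$. Then $a$ lies in the face $F$ of $Q$ maximizing $g$, the point $b$ minimizes
$g$ over $\conv S$, and $g(b)<g(a)$. Hence $b\in\conv(V(Q)\setminus F)$, so
$\delta\le t\le w$.

Next let $\gamma\le\delta$ be the minimum of
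$\dist(\aff F,\conv(V(Q)\setminus F))$ over the nonempty proper faces. Take a
minimizing face $F$ and closest points $x\in\aff F$ and
$y\in\conv(V(Q)\setminus F)$. Consider the affine functions $g$ with
\[
g=0\text{ on }F,\qquad g\ge\gamma\text{ on }V(Q)\setminus F,\qquad g(y)=\gamma.
\]
They form a polyhedron that contains $z\mapsto\ip{x-y}{x-z}/\gamma$ and contains
no line. Let $g$ be one of its vertices. The point $y$ is a convex combination
of vertices of $Q$ at which $g=\gamma$, and the tight constraints determine $g$.
So the vertices of $Q$ with $g\le\gamma$ affinely span $\R^d$. Since
$g(y)-g(x)=|x-y|$, we have $|\nabla g|\ge1$, and these vertices lie in a cap of
width at most $\gamma$. This proves (c), and (b) then gives $\gamma=\delta$.
For (a), take the direction between closest points of
$\conv(V(Q)\setminus F)$ and $\aff F$.

The upper bound in (d) follows from (a). For the lower bound, write a face $F$
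as an intersection of at most $d$ facets and add the distances to their
hyperplanes. The sum is affine on $Q$ and $d$-Lipschitz. It vanishes on $F$ and
is at least $\vf(Q)$ at every other vertex.
\end{proof}

\section{The completion theorem and its extremal examples}\label{sec:results}

Let $P\subset\R^d$ be a polytope with at least two vertices. A
\emph{completion} of $P$ is a $d$-polytope $Q\subset\R^d$ with
$V(P)\subseteq V(Q)$. These are exactly the $d$-polytopes reachable from $P$ by
successive insertions that keep all old vertices. Define
\[
W(P):=\sup\{\PWidth(Q):Q\text{ is a completion of }P\},
\]
and let $W_s(P)$ be the same supremum over simplicial completions. Put
\[
\nu(P):=\min_{v\in V(P)}\dist\bigl(v,\conv(V(P)\setminus\{v\})\bigr),
\qquad \kappa(P):=\frac{\diam P}{\nu(P)}\ge1.
\]
Every completion satisfies $\delta(Q)\le\nu(Q)\le\nu(P)$.

For a polygon $P\subset\R^2$, insertion never helps. Lemma~\ref{lem:caps}(c)
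puts three vertices in a strip of width $\delta(P)$. The width of their triangle
is its altitude to a longest side, and the foot of that altitude lies on the
side. Thus $\delta(P)\ge\nu(P)$, and $\delta(P)=W(P)=\nu(P)$. In $\R^3$, by
contrast, the tetrahedron with vertices $(\pm1,0,t)$ and $(0,\pm1,-t)$ has
$\nu\ge1$ and $\delta\le2t$ for all $t>0$.

\begin{theorem}[Repair by vertex insertion]\label{thm:repair}
Let $P\subset\R^d$ be a polytope with at least two vertices, and let
$0<\varepsilon\le\nu(P)$. Then $P$ has a simplicial completion
$Q\subseteq P+\varepsilon B$ with
\[
\PWidth(Q)\ge\frac{c_d\,\varepsilon}{\log(2\diam P/\varepsilon)}.
\]
Consequently,
\begin{equation}\label{eq:main}
\frac{c_d\,\nu(P)}{\log(2\kappa(P))}\le W_s(P)\le W(P)\le\nu(P).
\end{equation}
Likewise, for every convex body $K\subset\R^d$ and $0<\varepsilon\le\diam K$
there is a simplicial polytope $Q$ with $K\subseteq Q\subseteq K+\varepsilon B$
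and $\PWidth(Q)\ge c_d\,\varepsilon/\log(2\diam K/\varepsilon)$.
\end{theorem}

The examples are flat bipyramids. For $d\ge3$, write points as
$(x,z)\in\R^{d-1}\times\R$, and let $D$ be the unit ball of $\R^{d-1}$. Given a
large $L$, put $\sigma=\sqrt{2/L}$ and choose an inclusion-maximal set $\Theta$
of unit vectors in $\R^{d-1}$ with pairwise distances at least $\sigma$. Let
\[
P_L:=\conv\bigl((L\Theta\times\{0\})\cup\{(0,1),(0,-1)\}\bigr).
\]
Every unit vector is at distance less than $\sigma$ from $\Theta$, so
$(L-1)D\times\{0\}\subseteq P_L$. Each apex is at distance $1$ from the hull of
the other vertices. Also $L(1-\ip\theta{\theta'})\ge1$ for distinct
$\theta,\theta'\in\Theta$. Hence
\[
\nu(P_L)=1,\qquad 2L-2\le\kappa(P_L)\le2L.
\]

\begin{theorem}[Necessity of the logarithm]\label{thm:sharp}
Let $d\ge3$, and let $L$ be sufficiently large in terms of $d$.
\begin{enumerate}[(a)]
\item $c_d/\log L\le W_s(P_L)\le C_d/\log L$.
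\item $W(P_L)\le C\log\log L/\log L$ for an absolute constant $C$.
\item Suppose that $d=3$ and that $\Theta$ is the vertex set of a regular
polygon with side $\sigma$ and $4k^k$ vertices, for an integer $k\ge4$. Then
$W(P_L)\ge c\log\log L/\log L$ for an absolute constant $c>0$.
\end{enumerate}
The upper bounds in (a) and (b) also hold for the pyramidal width of every
simplicial, respectively arbitrary, polytope $Q$ with
$P_L\subseteq Q\subseteq P_L+\frac14B$.
\end{theorem}

\section{Construction of well-conditioned completions}\label{sec:construction}

By Lemma~\ref{lem:caps}(c), it suffices to arrange that every thin cap contains
at most $d$ vertices. We first place the new points so that each can share a
thin cap with only boundedly many others. We then perturb the new points,
leaving the old ones fixed.

\begin{proposition}[Completion around a convex core]\label{prop:core}
Let $\Omega\subset\R^d$ be a convex body that contains a unit ball and has
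diameter at most $R$. Let $V$ be a finite, possibly empty, set such that
$(v+v')/2\in\Omega$ for all distinct $v,v'\in V$. Then there is a finite set
$X\subset\Omega+(C_d\log R)B$ such that $Q=\conv(X\cup V)$ contains $\Omega$, is
simplicial, and has $\delta(Q)\ge c_d$.
\end{proposition}

\begin{proof}
\emph{Step 1: a surface displaced by entropy.} Define
\[
\varphi(y):=\log\int_\Omega e^{\ip yx}\,dx,\qquad
H(y):=\varphi(y)-\ip y{\nabla\varphi(y)}.
\]
The probability density $e^{\ip yx-\varphi(y)}$ on $\Omega$ has mean
$\nabla\varphi(y)\in\Omega$ and entropy $H(y)$. Therefore
\[
\varphi(y)-h_\Omega(y)\le H(y)\le\log\vol\Omega\le d\log R.
\]
Shrink $\Omega$ by the factor $1/R$ about a maximizer of $\ip y\cdot$.
Integration over this copy gives
$\varphi(y)\ge h_\Omega(y)-|y|+\log\vol B-d\log R$. Put $T=A\log R$, where $A$ is
a large constant depending on $d$, to be fixed in Step~4. Since $R\ge2$, we may
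assume that $T>4$ and
\begin{equation}\label{eq:entropy}
|H(y)|\le T/2,\qquad \varphi(y)\ge h_\Omega(y)-T/2\qquad(|y|\le2).
\end{equation}

Let $\Phi(y)=\varphi(y)+T|y|^2/2$, and write
\[
\|a\|_w^2:=\ip a{\nabla^2\Phi(w)a}\ge T|a|^2,\qquad
\Delta(y,w):=\Phi(y)-\Phi(w)-\ip{\nabla\Phi(w)}{y-w}.
\]
Bubeck and Eldan \cite[Section~4]{be} prove that $\varphi$ is self-concordant,
meaning that $|\nabla^3\varphi[a,a,a]|\le2(\nabla^2\varphi[a,a])^{3/2}$
everywhere. The same then holds for $\Phi$. With $r=\|y-w\|_w$, the standard
estimates \cite[Theorems~4.1.6--4.1.8]{nes} give
\begin{align}
&(1-r)\|a\|_w\le\|a\|_y\le(1-r)^{-1}\|a\|_w &&(r<1),\label{eq:norms}\\
&\Delta(y,w)\le-r-\log(1-r)\le r^2 &&(r\le\tfrac12),\label{eq:upper}\\
&\Delta(y,w)\ge r-\log(1+r)\ge\tfrac14\min(r,1)^2 &&(r\ge0).\label{eq:lower}
\end{align}

For unit vectors $u,w$, set
\[
q_w:=\nabla\varphi(w)+(H(w)+T)w,\qquad g(u):=\varphi(u)+T.
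\]
Substituting the definition of $H$ gives
\[
g(u)-\ip u{q_w}
=\bigl[\varphi(u)-\varphi(w)-\ip{\nabla\varphi(w)}{u-w}\bigr]
+\tfrac12(H(w)+T)|u-w|^2.
\]
The bracket is nonnegative by convexity. Thus \eqref{eq:entropy} yields
\begin{equation}\label{eq:slack}
\tfrac12\Delta(u,w)\le g(u)-\ip u{q_w}\le2\Delta(u,w).
\end{equation}

\emph{Step 2: the new points.} Let $s=1/100$. Choose a maximal set $N$ of unit
vectors such that $\|w-w'\|_w\ge s$ for all ordered pairs of distinct elements.
It is finite by compactness. By maximality and \eqref{eq:norms}, every unit
vector $u$ satisfies $\|u-w\|_w\le2s$ for some $w\in N$.

We use the disjoint union of $N$ and $V$ as a set of labels. Given numbers
$t_w\in[0,s^2]$, put
\[
p_w:=q_w+t_ww\quad(w\in N),\qquad p_v:=q_v:=v\quad(v\in V).
\]
Let $X=\{p_w:w\in N\}$ and $Q=\conv(X\cup V)$. Then $X\subset\Omega+2TB$. By
\eqref{eq:upper}, \eqref{eq:slack} and \eqref{eq:entropy},
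\begin{equation}\label{eq:cover}
h_Q(u)\ge g(u)-9s^2>g(u)-1>h_\Omega(u)\qquad(|u|=1).
\end{equation}
In particular, $\Omega\subseteq Q$.

Call $w\in N$ \emph{active} at a unit vector $u$ if $\|u-w\|_w\le1/10$. Call
$v\in V$ active at $u$ if $\ip uv\ge g(u)-1$. These conditions do not involve the
numbers $t_w$. At most one label of $V$ is active at $u$, because by
\eqref{eq:cover} the midpoint of two would lie outside $\Omega$.

If $p_j$ lies in a cap of $Q$ with normal $u$ and width at most $s^2$, then $j$
is active at $u$. Indeed, \eqref{eq:cover} gives $\ip u{p_j}\ge g(u)-10s^2$,
which settles the case $j\in V$. For $j=w\in N$, \eqref{eq:slack} gives
$\Delta(u,w)\le22s^2$, and \eqref{eq:lower} gives $\|u-w\|_w\le10s$.

\emph{Step 3: bounded interaction.} Fix $w\in N$. We claim that at most
$m:=70^d+2^{d+1}$ labels, including $w$, are active together with $w$ at some
unit vector.

If $w'\in N$ is such a label, two applications of \eqref{eq:norms} give
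\[
\|w'-w\|_w\le\tfrac1{10}+\tfrac1{10}\bigl(\tfrac{10}9\bigr)^2<\tfrac14.
\]
By \eqref{eq:norms} again, these labels are $3s/4$-separated in the norm
$\|\cdot\|_w$. A comparison of volumes bounds their number by $70^d$.

If $v\in V$ is active together with $w$, choose a unit vector $u$ at which this
happens, and consider the half-ellipsoid
\[
E_v:=\bigl\{y:\|y-u\|_w\le\tfrac1{10},\
\ip{y-u}{v-\nabla\varphi(u)}\ge0\bigr\}.
\]
Its points satisfy $|y|\le2$ and $\|y-u\|_u\le1/9$. Hence
\[
\ip yv-\varphi(y)\ge\ip uv-\varphi(u)-\Delta(y,u)\ge T-2>T/2.
\]
By \eqref{eq:entropy}, $\ip yv>h_\Omega(y)$ on $E_v$. The midpoint hypothesis
therefore makes the sets $E_v$ pairwise disjoint. Each lies in
$\{y:\|y-w\|_w\le1/5\}$ and occupies the fraction $2^{-d-1}$ of its volume. This
proves the claim.

\emph{Step 4: perturbation.} Choose the $t_w$ independently and uniformly in
$[0,s^2]$, and let $0<\eta\le s^2$. A \emph{candidate} is a set $J$ of $d+1$
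labels that are active at a common unit vector. Its \emph{bad event} is that,
for some unit vector $u$ at which all of $J$ is active, the numbers
$\ip u{p_j}$, $j\in J$, lie in an interval of length $\eta$.

Fix a candidate $J$ and a unit vector $u_0$ at which it is active. The
projections of the $d+1$ points $q_j$ to $u_0^\perp$ are affinely dependent. So
there are deterministic numbers $a_j$ and $\zeta$ with
\[
\sum_{j\in J}a_j=0,\qquad \sum_{j\in J}|a_j|=1,\qquad
\sum_{j\in J}a_jq_j=\zeta u_0.
\]
Each $|a_j|$ is at most $1/2$, and $J$ has at most one label in $V$. Thus
$|a_w|\ge1/(2d+2)$ for some $w\in J\cap N$.

Suppose that the bad event occurs with the vector $u$. Each $w\in J\cap N$ is
within Euclidean distance $1/(10\sqrt T)$ of both $u$ and $u_0$. Hence $\ip uw$
and $\ip u{u_0}$ lie in $[1-1/T,1]$. The inequality
$|\sum_ja_j\ip u{p_j}|\le\eta$ now implies
\[
\Bigl|\zeta+\sum_{w\in J\cap N}a_wt_w\Bigr|\le2\Bigl(\eta+\frac{s^2}T\Bigr).
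\]
This condition no longer involves $u$. Conditioning on all variables except one
with $|a_w|\ge1/(2d+2)$ shows that the bad event has probability at most
\[
\beta:=8(d+1)\bigl(\eta/s^2+1/T\bigr).
\]

The event depends only on the $t_w$ with $w\in J$. By Step~3, it shares a
variable with at most $(d+1)m^d$ bad events, including itself. The symmetric
local lemma \cite[Corollary~5.1.2]{as} says that all bad events can be avoided
if $e\beta(d+1)m^d\le1$. This holds when $A$ is large and $\eta$ is small, both
depending only on $d$.

For such a choice of the $t_w$, Step~2 shows that every cap of width at most
$\eta$ contains at most $d$ vertices. Hence $Q$ is simplicial, and
Lemma~\ref{lem:caps}(c) gives $\delta(Q)>\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $\kappa=\diam P/\varepsilon\ge1$. Rescale so that
$\varepsilon=A'\log(2\kappa)$, and put $R=\kappa\varepsilon+2$. If $A'$ is large
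in terms of $d$, then $\log R\le\varepsilon/A'+\log\varepsilon$, and so
\[
1+C_d\log R<\varepsilon/2
\]
for the constant $C_d$ of Proposition~\ref{prop:core}. Let $Z$ be the convex
hull of the midpoints of pairs of distinct vertices of $P$. Apply the
proposition to $\Omega=Z+B$ and $V=V(P)$. Every point of $X$ is at distance less
than $\varepsilon/2$ from $Z$, so $Q\subseteq P+\varepsilon B$.

For each $v\in V(P)$ there is a unit vector $u$ with
$\ip u{v-v'}\ge\varepsilon$ for all other vertices $v'$. Then
$\ip u{v-z}\ge\varepsilon/2$ for $z\in Z$, so $\ip u{v-x}>0$ for $x\in X$. Thus
$v$ remains a vertex. Finally,
$\delta(Q)\ge c_d=c_d\,\varepsilon/(A'\log(2\kappa))$, and this inequality
between $\delta(Q)$ and $\varepsilon$ is invariant under scaling. For a convex
body $K$, use the same scaling with $\Omega=K+B$ and $V=\emptyset$.
\end{proof}

\section{Evaluation of the flat bipyramids}\label{sec:evaluation}

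We show that the top of a well-conditioned polytope over a nearly round base
must lose height repeatedly as it approaches the rim. A flat polytope has little
height to lose.

\begin{proposition}[Flat polytopes]\label{prop:flat}
Let $d\ge3$, and let $\rho>0$ be sufficiently small in terms of $d$. Suppose
that a polytope $Q$ satisfies
\[
(1-\rho)L'D\times\{0\}\subseteq Q\subseteq L'D\times[-3,3]
\]
for some $L'>0$, and has a vertex $(x,z)$ with $|x|\le L'/2$ and $z>0$. Then
\[
\delta(Q)\le C\,\frac{\log\log(1/\rho)}{\log(1/\rho)}
\]
for an absolute constant $C$. If $Q$ is simplicial, then
$\delta(Q)\le C_d/\log(1/\rho)$.
\end{proposition}

\begin{proof}
Let $\delta=\delta(Q)$ and $M=\max(20,3/\delta)$. Divide the coordinate $x$ by
$L'$ and the height $z$ by $\delta$. In the new coordinates,
\[
(1-\rho)D\times\{0\}\subseteq Q\subseteq D\times[-M,M].
\]
We repeatedly use that $|y-\theta|^2\le2(1-\ip\theta y)$ for $y\in D$ and
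$|\theta|=1$.

\emph{The simplicial case.} For $r\ge1$ and $|\theta|=1$, let
\[
\psi(r,\theta):=\max_{(x,z)\in Q}\bigl[z-r(1-\ip\theta x)\bigr]\in[-\rho r,M].
\]
Call a vertex \emph{high} if its bracket exceeds $\psi(r,\theta)-1$. In the
original coordinates the high vertices lie in a cap of width less than $\delta$.
By Lemma~\ref{lem:caps}(b), there are at most $d$ of them.

Take the $d+1$ unit vectors at angles $i/(2d\sqrt r)$, $0\le i\le d$, from
$\theta$ along a great circle. They are $1/(4d\sqrt r)$-separated. So one of
them, $\theta'$, satisfies $|\theta'-x|\ge1/(8d\sqrt r)$ for every high vertex
$(x,z)$. For all $x\in D$,
\[
1-\ip\theta x=\tfrac12\bigl(|\theta-x|^2+1-|x|^2\bigr)
\le2(1-\ip{\theta'}x)+|\theta-\theta'|^2.
\]
With $\Lambda=128d^2+2$, it follows that
\[
z-\Lambda r(1-\ip{\theta'}x)
\le\bigl[z-r(1-\ip\theta x)\bigr]+\tfrac14-128d^2r(1-\ip{\theta'}x).
\]
For a high vertex, the subtracted term is at least $1$. For any other vertex,
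that term is nonnegative and the bracket is at most $\psi(r,\theta)-1$. Hence
$\psi(\Lambda r,\theta')\le\psi(r,\theta)-3/4$. Start at $r=1$ and repeat this
$j=\lfloor\log_\Lambda(1/\rho)\rfloor$ times. We obtain $3j/4\le M+1$. For small
$\rho$ this forces $M=3/\delta$ and proves the bound.

\emph{The general case.} The \emph{depth} of a point $(x,z)$ is $1-|x|$. A face
is \emph{upper} if each of its points is the highest point of $Q$ on its
vertical line. A vertex is \emph{$\tau$-anchored} if it belongs to an upper face
of dimension at most one that contains a point of depth at least $\tau$.

\medskip\noindent\emph{Claim.} Let $\tau\le1/2$ and $\tau':=\tau M^{-8}>\rho$.
If a vertex $v=(x,z)$ is $\tau$-anchored, then some $\tau'$-anchored vertex
$v'=(x',z')$ has $z'\le z-1/2$.\medskip

We first describe a pivot from $v$. Let $G\ni v$ be an upper face with a point
of depth greater than $\rho$. The vertical line through that point meets the
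interior of $Q$. So, in the original coordinates, the vector that
Lemma~\ref{lem:caps}(a) gives for $G$ has last coordinate in $(0,1]$. Dividing
by that coordinate and rescaling gives an affine function
\[
\ell(y)=h-r\ip ey,\qquad r\ge0,\quad|e|=1,
\]
whose graph contains $G$ and passes at least $1$ above every other vertex.

Let $\theta$ be a unit vector such that $\ip\theta x<1-\rho$ and $v$ maximizes
$\ip{(\theta,0)}\cdot$ on $G$. Take the largest $\lambda\ge0$ for which $Q$ lies
on or below the graph of $\ell(y)-\lambda\ip\theta{y-x}$. It exists because
$((1-\rho)\theta,0)\in Q$. The face of contact contains $v$ and, by maximality,
a vertex at which $\ip{(\theta,0)}\cdot$ is larger. It therefore contains an edge
$vv'$ with $\ip\theta{x'-x}>0$. This edge is upper and $v'\notin G$, so
\begin{equation}\label{eq:pivot}
\lambda\ip\theta{x'-x}=\ell(x')-z'\ge1,\qquad
\lambda\le\frac{\ell((1-\rho)\theta)}{1-\rho-\ip\theta x}.
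\end{equation}

Suppose first that $v$ has depth at least $\tau'$. Pivot with $G=\{v\}$ and
$\theta=e$. Then $\ell(x')\le\ell(x)=z$, so $z'\le z-1$. The edge $vv'$ shows
that $v'$ is $\tau'$-anchored.

Otherwise, let $G$ be an upper edge at $v$ containing a point of depth at least
$\tau$. We have $\ell((1-\rho)e)\ge0$, while $\ell\le M$ on the projection of
$G$. Therefore
\[
r\le\frac M{\tau-\rho}\le\frac{2M}\tau,\qquad
r(1-\ip ex)\le M+r\rho\le2M,\qquad
r|e-x|\le\sqrt{4Mr}\le\frac{3M}{\sqrt\tau}.
\]
Put $\alpha=M^{-2}\sqrt\tau$. Since $1-|x|<\tau'<\alpha^2$ and $d-1\ge2$, there
is a unit vector $\theta$ with $\ip\theta x=1-\alpha^2$. We may pivot with this
vector: the inequalities $1-\tau<\ip\theta x<1-\rho$ show in particular that
$\ip{(\theta,0)}\cdot$ decreases along $G$ away from $v$.

Every $y\in D$ with $\ip\theta y\ge\ip\theta x$ satisfies
$|y-\theta|\le\sqrt2\alpha$, and hence $|y-x|\le3\alpha$. For these $y$,
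\[
\ell(y)-z\le r\ip{e-\theta}{x-y}
\le3\alpha\Bigl(\frac{3M}{\sqrt\tau}+\frac{3\alpha M}\tau\Bigr)
=\frac9M+\frac9{M^3}<\frac12.
\]
Applying this with $y=x'$ in \eqref{eq:pivot} gives $z'\le z-1/2$. Applying it
with $y=(1-\rho)\theta$ gives
$\lambda\le(M+\frac12)/(\alpha^2-\rho)\le2M/\alpha^2$. Thus
\[
\frac{\alpha^2}{2M}\le\ip{\theta-x}{x'-x}+\ip x{x'-x}
\le\sqrt2\,\alpha|x'-x|+\tau'.
\]
As $\tau'\le\alpha^2/(4M)$, we get $|x'-x|^2\ge\alpha^2/(32M^2)$. By the
parallelogram identity, the midpoint of $vv'$ has depth at least
$|x'-x|^2/8\ge\tau/(256M^6)\ge\tau'$. This proves the claim.

The vertex in the hypothesis lies directly above a point of $Q$, so it is upper
and $\frac12$-anchored. Since heights lie in $[-M,M]$, the claim cannot be
applied $\lfloor4M\rfloor+1\le5M$ times in succession. Hence
$\rho\ge\frac12M^{-40M}$. For small $\rho$ this gives
$3/\delta=M\ge c\log(1/\rho)/\log\log(1/\rho)$ with an absolute $c>0$.
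\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound in (a) follows from \eqref{eq:main}, and (c) is proved in
Appendix~\ref{app:three}. For the upper bounds, let $Q$ be a completion of
$P_L$. We may assume that $\delta:=\delta(Q)\ge L^{-1/2}$. We show that $Q$ is
flat.

An outer normal $(a,b)$ of $Q$ at either apex satisfies $(L-1)|a|\le|b|$,
because $Q$ contains $(L-1)D\times\{0\}$. Hence
\begin{equation}\label{eq:height}
|z|\le1+\frac{|x|}{L-1}\qquad\text{for all }(x,z)\in Q.
\end{equation}
For $\theta\in\Theta$, let $(a,b)$ be the unit vector that
Lemma~\ref{lem:caps}(a) gives for the vertex $(L\theta,0)$. Then $a\ne0$, and
$\theta$ is the point of $\Theta$ nearest to $e=a/|a|$. Thus
$|e-\theta|\le\sigma$. Maximality of $\Theta$, applied to a unit vector at
distance $\sigma$ from $\theta$, gives $\theta'\in\Theta\setminus\{\theta\}$
with $|\theta'-\theta|\le2\sigma$. Therefore
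\[
\delta\le L\ip a{\theta-\theta'}\le\tfrac12L|a|\,|e-\theta'|^2\le9|a|,
\]
and so $\ip ex\le L+9\sqrt L\,|z|$ on $Q$. Given $(x,z)\in Q$ with $x\ne0$,
choose $\theta$ within $\sigma$ of $x/|x|$. Then $e$ is within $2\sigma$ of
$x/|x|$, and \eqref{eq:height} gives
\[
\Bigl(1-\frac4L\Bigr)|x|\le L+9\sqrt L\Bigl(1+\frac{|x|}{L-1}\Bigr).
\]
For large $L$ we conclude that $|x|\le L+19\sqrt L$ and $|z|\le3$.
Proposition~\ref{prop:flat} now applies with $L'=L+19\sqrt L$,
$\rho=20/\sqrt L$, and the vertex $(0,1)$.

Finally, suppose instead that $P_L\subseteq Q\subseteq P_L+\frac14B$. A highest
vertex of $Q$ is within $1/4$ of a point of $P_L$ of height at least $3/4$, so
it has $|x|\le(L+1)/4$. Apply Proposition~\ref{prop:flat} with $L'=L+1/4$ and
$\rho=2/L$.
\end{proof}

\section{Consequences, scope, and earlier work}

\paragraph{What the theorems resolve.}
Among upper bounds for the pyramidal width of $d$-polytopes, $W$ is the smallest
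one that obeys the monotonicity conjectured in \cite{lj}. By \eqref{eq:main},
$\nu$ approximates it within a logarithm, and computing $\nu$ takes one convex
quadratic program per vertex. By Theorem~\ref{thm:sharp}, the two are not
comparable up to a constant in any dimension $d\ge3$. Lemma~\ref{lem:caps}(d)
transfers both theorems to the vertex--facet distance, up to factors of $d$.

\paragraph{What the theorems do not resolve.}
For unrestricted completions, we place the worst-case ratio $\nu/W$ between the
orders $\log\kappa/\log\log\kappa$ and $\log\kappa$, and do not determine it
exactly. Theorem~\ref{thm:sharp}(c) shows that the smaller order is correct for
the bipyramids considered there. Our constants $c_d$ decay quickly with $d$.
Insertion also changes the feasible region, so we make no claim about the
running time of Frank--Wolfe methods on $P$ itself.

\paragraph{Priority and credit.}
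The closest results are the examples in \cite{zhao,pw}. We know of no earlier
bound on the width attainable by insertion from an arbitrary polytope. The
quantity $\nu$ is the robustness parameter of Awasthi, Kalantari and Zhang
\cite{akz}. In the plane, the strongly convex hulls of Li and Milenkovic
\cite{lm} are approximations that remain convex under perturbations proportional
to the approximation error.

Two ideas in Section~\ref{sec:construction} have direct precedents. The
displacement by entropy is a continuous version of the layering by cap volume of
Arya, da Fonseca and Mount \cite{afm}, carried out here with the log-Laplace
transform studied in \cite{be}. Their goal was to bound the number of faces, and
for that purpose the logarithmic loss was later removed \cite{aafm}. The
perturbation step follows sliver exudation \cite{cdeft} and the use of the local
lemma for Delaunay triangulations by Boissonnat, Dyer and Ghosh \cite{bdg}.
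Those methods assume well-spaced points. Steps~1--3 supply the bounded
interaction that they need for an arbitrary polytope with fixed vertices.

\section{Conclusion}

In fixed dimension, every polytope can be completed to a simplicial polytope
whose pyramidal width is within a factor $O(\log 2\kappa)$ of the original
vertex separation. Flat bipyramids show that this factor is optimal for every
$d\ge3$. Besides the $\log\log$ gap for unrestricted completions, it remains
open whether $\log(2\kappa(P))$ in \eqref{eq:main} can be replaced by the
logarithm of the number of vertices of $P$.

\section{Disclosure}

The question, proofs and text were produced by Claude, an AI system made by
Anthropic, in response to a request based on \cite{zhao}. The proofs have not
been refereed or machine-checked.

\begin{thebibliography}{99}
\small
\bibitem{as} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}, 4th
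edition. Wiley, 2016.
\bibitem{aafm} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound
on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
\bibitem{afm} S. Arya, G. D. da Fonseca and D. M. Mount. On the combinatorial
complexity of approximating polytopes. arXiv:1604.01175.
\bibitem{akz} P. Awasthi, B. Kalantari and Y. Zhang. Robust vertex enumeration
for convex hulls in high dimensions. AISTATS, 2018. arXiv:1802.01515.
\bibitem{bdg} J.-D. Boissonnat, R. Dyer and A. Ghosh. A probabilistic approach
to reducing algebraic complexity of Delaunay triangulations. ESA, 2015.
\bibitem{be} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal
universal self-concordant barrier. COLT, 2015. arXiv:1412.1587.
\bibitem{cdeft} S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello and
S.-H. Teng. Sliver exudation. \emph{J. ACM} 47 (2000), 883--904.
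\bibitem{dmpw} A. Deza, D. Mart\'inez-Rubio, J. Pe\~na and E. Wirth. Facial
distance and diameter. arXiv:2609.32440.
\bibitem{iom} G. Iommazzo, D. Mart\'inez-Rubio, F. Criado, E. Wirth and
S. Pokutta. Linear convergence of the Frank--Wolfe algorithm over product
polytopes. AISTATS, 2026.
\bibitem{lj} S. Lacoste-Julien and M. Jaggi. On the global linear convergence of
Frank--Wolfe optimization variants. NIPS, 2015, 496--504.
\bibitem{lm} Z. Li and V. Milenkovic. Constructing strongly convex hulls using
exact or rounded arithmetic. \emph{Algorithmica} 8 (1992), 345--364.
\bibitem{nes} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{pr} J. Pe\~na and D. Rodr\'iguez. Polytope conditioning and linear
convergence of the Frank--Wolfe algorithm. \emph{Math. Oper. Res.} 44 (2019),
1--18.
\bibitem{pw} J. Pe\~na and E. Wirth. Calculus of the facial distance.
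arXiv:2608.28971.
\bibitem{zhao} J. Zhao. Pyramidal width can increase under vertex insertion.
arXiv:2607.29555.
\end{thebibliography}

\appendix
\section{A non-simplicial completion in dimension three}\label{app:three}

We prove Theorem~\ref{thm:sharp}(c). Let $n=4k^k$. Then $L$ has order $n^2$, and
$1/k$ has order $\log\log L/\log L$. By Lemma~\ref{lem:caps}(d), it suffices to
find a completion $Q$ with $\vf(Q)\ge c/k$.

\paragraph{The subdivision.}
Let $\Pi$ be the regular $2n$-gon whose vertices are the unit vectors at angles
$i\pi/n$. We may assume that $\Theta$ consists of the odd vertices. Measure arcs
in units of $2\pi/n$. Start with the four quarter circles between the coordinate
axes, each of length $k^k$. Recursively split each arc of length $k^j$, $j\ge1$,
into consecutive arcs of lengths
\[
k^{j-1},\,k^{j-2},\,\ldots,\,k,\ 1,\,\ldots,\,1,\ k,\,\ldots,\,k^{j-2},\,k^{j-1}.
\]
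The non-unit pieces occupy less than the fraction $1/(k-1)$ of the arc at each
end, and unit arcs fill the middle. For $j=1$ all pieces are unit arcs. Each
unit arc has an odd vertex at its midpoint.

The chords of all these arcs cut $\Pi$ into cells, one of which is a central
square. Adjacency across chords makes the cells a tree. The lengths of adjacent
sides of a cell differ by a factor of at most $k$.

\paragraph{The heights.}
For a chord $E=ab$ of length $|E|$, let $g_E(x)=\dist(x,\aff E)/|E|^2$ on the
side of its arc, and $g_E(x)=0$ on the other side. This function is convex. For
$y$ on the unit circle,
\begin{equation}\label{eq:chord}
\dist(y,\aff E)=\tfrac12|y-a|\,|y-b|.
\end{equation}
The non-unit arcs that contain $y$ in their interior form a chain with at most
$k$ members. For the smallest, $g_E(y)\le1/2$. In each of the others, $y$ lies
in a non-unit piece, hence within distance $2|E|/k$ of an endpoint, so
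$g_E(y)\le1/k$. Consequently
\[
f_0(x):=1-\tfrac14\|x\|_1-\tfrac16\sum_{E\text{ non-unit}}g_E(x)
\]
takes values in $[1/3,1]$ on the circle.

If $y$ is the midpoint of a unit arc with chord $E$, then $g_E(y)\in[1/8,1/2]$.
Set $c_E=f_0(y)/g_E(y)\in[2/3,8]$, and define
\[
f:=f_0-\sum_{E\text{ unit}}c_Eg_E,\qquad
Q:=\{(Lx,z):x\in\Pi,\ |z|\le f(x)\}.
\]
The function $f$ is concave. It equals $1$ at the origin, vanishes at the odd
vertices, and is at least $1/3$ at the even vertices. Its domains of linearity
are the cells, with the central square cut into four triangles. The vertices of
$Q$ are therefore the points $(Ly,\pm f(y))$ with $y\in V(\Pi)\cup\{0\}$. In
particular, $Q$ is a completion of $P_L$.

\paragraph{The vertex--facet distance.}
A vertical facet lies over a side of $L\Pi$. The sides of $\Pi$ have length at
least $\sigma/2$. By \eqref{eq:chord}, every other vertex over $LV(\Pi)$ is at
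distance at least $L\sigma^2/8=1/4$ from the plane of this facet. The apexes are
at distance at least $L/2$.

By symmetry, it remains to consider an upper facet, over a domain $U$ on which
$f$ equals an affine function $\ell$. The chords contributing to $\nabla\ell$
form a chain with geometrically decreasing lengths, so
$|\nabla\ell|=O(n^2)=O(L)$. The facet thus has bounded slope in the coordinates
of $Q$, and it suffices to bound vertical distances. A vertex $(Ly,-f(y))$ with
$f(y)>0$ lies at least $2f(y)\ge2/3$ below its plane.

Consider a vertex $(Ly,f(y))$ with $y\notin U$. The difference $\ell(y)-f(y)$ is
a sum of nonnegative contributions, one from each convex function subtracted in
the definition of $f$. A chord $E$ whose line separates $y$ from $U$ contributes
at least $\dist(y,\aff E)/(6|E|^2)$. There are three cases.
\begin{enumerate}[(i)]
\item If $y=0$, a side of the central square contributes at least $1/18$.
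\item If $U$ lies in the square and $y$ is a corner of the square, the term
$\frac14\|x\|_1$ contributes $1/2$.
\item Otherwise, walk in the tree from the cell containing $U$ to the nearest
cell containing $y$. The last chord crossed, $E=ab$, separates $U$ from $y$ and
is a side of that final cell, with $y\notin E$. In an inscribed polygon, a
nearest vertex to any given vertex is one of its neighbours. Thus $|y-a|$ and
$|y-b|$ are both at least $|E|/k$, and one of them is at least $|E|/2$. By
\eqref{eq:chord}, $E$ contributes at least $1/(24k)$.
\end{enumerate}
Hence $\vf(Q)\ge c/k$ for an absolute constant $c>0$. \qed

\end{document}
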